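# The precision of backward explanations with several causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward History eXplanation (B-HXP) explains the behaviour of a Reinforcement Learning agent through a chain of intermediate predicates. Each is defined as the disjunction of the probabilistic abductive explanations of one state, and each term is correct on at least a proportion $\delta$ of the states satisfying it. We determine how much of this guarantee the disjunction retains in the worst case, when the states are all the assignments of Boolean features. For fixed $\delta$ and $m$ terms, the worst precision is $\Theta(1/m)$ if $0<\delta\le 1/2$, it is $\Theta(m^{-1/2})$ if $1/2<\delta\le3/4$, and it is $m^{-1/2}2^{\Theta((\log m)^{2/3})}$ if $3/4<\delta<1$. For fixed $\delta\in(0,1)$ and $n$ features, the worst precision of the complete disjunction is $(2\sqrt2-2)^{n+o(n)}$, and we identify it up to a polynomial factor. For $\delta=1-2^{-cn}$, it tends to $0$ if $c<1/2$ and to $1$ if $c>1/2$.

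## 1 Introduction

An explanation of an Artificial Intelligence model should be correct, and it should apply to more than one situation. Probabilistic Abductive eXplanations (PAXp's) balance these aims [2, 3]. A PAXp fixes some features of an input so that the prediction is preserved on at least a proportion $\delta$ of the completions. This proportion is called the precision.

In Reinforcement Learning (RL), the object to explain is often a long history of states and actions. The Backward-HXP method (B-HXP) of Saulières, Cooper and Dupin de Saint-Cyr [1] reads such a history from its end. After selecting an important action, taken in a state $s$, it replaces the goal by a predicate meant to describe, with probability at least $\delta$, states as useful as $s$. This predicate, PAXpred, is the disjunction of all the PAXp's of $s$.

For reasons of cost, the implementation in [1] keeps a single term. Its authors report that the predicates become too specific, and they connect the weakening of the causal chain with following only one cause at each step. The natural improvement is therefore to keep $m$ terms, or all of them.

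This paper determines how far that improvement can go, whatever the computing time. The terms may share their useful states while each contributes useless states of its own. To our knowledge, the only guarantee available so far was the trivial one, $\delta/m$. For unconstrained Boolean features and fixed $\delta$, we prove that there are three regimes (Proposition 1).

| Threshold | Worst precision of a disjunction of $m$ PAXp's |
|---|---|
| $0<\delta\le 1/2$ | $\Theta(1/m)$ |
| $1/2<\delta\le 3/4$ | $\Theta(1/\sqrt m)$ |
| $3/4<\delta<1$ | $2^{\Theta((\log m)^{2/3})}/\sqrt m$ |

Thus raising $\delta$ from $0.51$ to $0.99$ gains only a factor $m^{o(1)}$. In the same setting, we find the worst precision of PAXpred on $n$ features up to a polynomial factor (Proposition 2). We also show that the tolerance $1-\delta$ needed to make PAXpred precise for every classifier is $2^{-n/2+o(n)}$ (Proposition 3). All our extremal examples arise from one redefinition in a deterministic environment.

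Section 2 recalls the predicates of B-HXP. Section 3 treats disjunctions of $m$ terms and Section 4 the complete disjunction. Earlier work is discussed in Section 5, before the conclusion in Section 6.

## 2 Predicates of Backward HXP (B-HXP)

A state assigns values to the features $\mathcal F=\{1,\dots,n\}$. We assume throughout that the state space $\mathcal S$ is the whole product of the feature domains. The domains are Boolean except in Lemma 1.

Fix a policy, a transition function, a predicate $d$ and a horizon $l$. The *utility* $u(x)$ is the probability that $d$ holds after following the policy for $l$ steps from $x$. The *B-HXP classifier* of a state $s$ is given by $\kappa(x)=\mathit{True}$ iff $u(x)\ge u(s)$ [1].

**Definition 1 (precision).** The *precision* of a satisfiable predicate $\varphi$ is the proportion of the states satisfying $\varphi$ on which $\kappa$ is *True*.

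**Definition 2 (PAXp [3], PAXpred [1]).** The *term* of $\mathcal X\subseteq\mathcal F$ is $\bigwedge_{i\in\mathcal X}(x_i=s_i)$. The set $\mathcal X$ is a *weak PAXp* if its term has precision at least $\delta$, and a *PAXp* if it is subset-minimal with this property. *PAXpred* is the disjunction of the terms of all PAXp's.

**Definition 3 (worst precision).** $\mathrm{Prec}(m,\delta)$ is the infimum of the precision of a disjunction of at most $m$ weak PAXp's of $s$, over all $n$ and all classifiers on $\{0,1\}^n$ with $\kappa(s)=\mathit{True}$. $\mathrm{Prec}^*(n,\delta)$ is the minimum precision of PAXpred over such classifiers with $n$ features.

We rename the values so that $s=0^n$, and identify a state with the set of its features of value $1$. The term of $\mathcal X$ is then satisfied by the family $2^Z$ of subsets of the *free set* $Z=\mathcal F\setminus\mathcal X$. For weak PAXp's with free sets $Z_1,\dots,Z_m$, we write
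$$U=\bigcup_j 2^{Z_j},\qquad K=\{x\in U:\kappa(x)=\mathit{True}\}.$$
So $K$ has density at least $\delta$ in each $2^{Z_j}$, and the disjunction has precision $|K|/|U|$.

Every classifier with $\kappa(0^n)=\mathit{True}$ is a B-HXP classifier. Let the action of the policy lead from $x$ to $1^n$ when $\kappa(x)$ is *True*, and to $0^n$ otherwise. Take $l=1$, and let $d$ hold only in $1^n$. The utility is then the indicator of $\kappa$.

The following family will supply all our examples.

**Example 1.** The agent's action succeeds when at most $r$ features differ from $s$, so that $\kappa(x)=\mathit{True}$ iff $|x|\le r$. A term with $j$ free features has precision $F_j(r)=\Pr[\mathrm{Bin}(j,1/2)\le r]$, which is non-increasing in $j$. Let $t$ be the largest $j$ with $F_j(r)\ge\delta$. Then PAXpred holds iff $|x|\le t$. If $n\ge t$, it has $\binom nt$ terms. Its precision is
$$\sum_{i\le r}\binom ni\Big/\sum_{i\le t}\binom ni. \tag{1}$$
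With $\delta=0.8$, $r=3$ and $n=42$, we get $t=5$. Every term has precision $26/32$, but PAXpred has precision $12384/974982$, which is below $1.3\%$.

Logarithms are in base 2. When $\delta$ is fixed, implicit constants may depend on it. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $h$ for the binary entropy function. We use their standard properties [10], together with
$$\mathrm{TV}(P,Q)^2\le\|\sqrt P-\sqrt Q\|_2^2\le D(P\|Q), \tag{2}$$
where TV is the total variation distance.

## 3 Disjunctions of $m$ explanations

### 3.1 The threshold $1/2$

All the terms are satisfied by the same state $s$. Above $\delta=1/2$, this is enough to beat the trivial guarantee.

**Lemma 1.** *Let $\mathcal S$ be a product of arbitrary finite domains. A disjunction of $m$ weak PAXp's of $s$ has precision at least $\delta/m$. If $\delta>1/2$, it has precision at least $\sqrt{(2\delta-1)/m}$.*

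*Proof.* Let $V_j$ be the set of states satisfying the $j$th term, let $U=\bigcup_jV_j$, and define $K$ as above. The largest $V_j$ gives $|K|\ge\delta|U|/m$.

Identify each domain with a cyclic group in such a way that $s=0$. Each $V_j$ is then a subgroup. Partition $U$ into sets $U_j\subseteq V_j$. For $x\in U_j$, both $K\cap V_j$ and $x-(K\cap V_j)$ have density at least $\delta$ in $V_j$. Hence $x=y+y'$ for at least $(2\delta-1)|V_j|$ pairs $(y,y')\in K^2$. Summing over $x$ and using Cauchy–Schwarz,
$$|K|^2\ge(2\delta-1)\sum_j|U_j|^2\ge(2\delta-1)|U|^2/m.\qquad\square$$

### 3.2 The threshold $3/4$

If Lemma 1 is nearly tight, the two summands $y,y'$ are nearly independent. We will deduce that a small set of features carries much of the information about which term is used. When $\delta>3/4$, there is room to choose new summands that overlap on these features. The overlap makes them dependent, which forces $K$ to be larger.

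Three lemmas prepare this argument. For $\rho\in[0,1]$, let $N_\rho$ be the law of a pair of bits which is uniform with probability $\rho$ and is $(0,0)$ otherwise.

**Lemma 2.** *Let $Q$ be the law of two independent bits of means $q$ and $q'$, and let $\Delta=\|\sqrt{N_\rho}-\sqrt Q\|_2^2$.*

*(a) If $q<1/4$, then $\rho\le128\Delta$.*

*(b) If $q\ge1/4>q'$, then $1\le256\Delta$.*

*(c) If $q'\ge1/4$, then $1\le h(q')+64\Delta$.*

*Proof.* View $\sqrt{N_\rho}$ as a $2\times2$ matrix. One entry is $a=\sqrt{1-3\rho/4}$ and the other three are $b=\sqrt\rho/2$. Since $a+b\le\sqrt2$, its determinant is
$$\frac{b(1-\rho)}{a+b}\ge\frac{\sqrt\rho\,(1-\rho)}{2\sqrt2}.$$
Its Frobenius norm is $1$, so its smaller singular value is at least its determinant. The matrix $\sqrt Q$ has rank one, so $\sqrt\Delta$ is at least that singular value. With (2), we obtain
$$\rho(1-\rho)^2\le8\Delta,\qquad |q-\rho/2|\le\sqrt\Delta,\qquad|q'-\rho/2|\le\sqrt\Delta.$$

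For (a), the first inequality suffices if $\rho\le3/4$. Otherwise the second gives $\sqrt\Delta\ge1/8$, which also suffices.

Now suppose $\max(q,q')\ge1/4$. We claim that $q$ and $q'$ are both within $4\sqrt\Delta$ of $1/2$. If $\rho<1/4$, this holds because $\sqrt\Delta\ge1/8$. Otherwise $(1-\rho)/2\le\sqrt{8\Delta}$, and it follows from $1+\sqrt8<4$. The claim gives (b). It gives (c) because $h(q')\ge1-4(q'-1/2)^2$. $\square$

Next, we divide the information in a random set $T\subseteq\mathcal F$ among its elements. Put $\theta_i=\Pr[i\in T\mid T\cap\{1,\dots,i-1\}]$. For $R\subseteq T$, define the *weight*
$$L(R)=\sum_{i\in R}\log(1/\theta_i).$$
The weights depend on the value taken by $T$.

**Lemma 3.** *Suppose that $T$ takes at most $m$ values. Then:*

*(a) $\mathbb E L(T)\ge H(T)-2\,\mathbb E|T|$.*

*(b) $\mathbb E\,2^{L(T)}\le m$.*

*(c) $H(R)\ge\mathbb E L(R)$ for every jointly distributed random set $R\subseteq T$.*

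*Proof.* We have $H(T)=\sum_i\mathbb E h(\theta_i)$ and $h(\theta)\le\theta\log(1/\theta)+2\theta$, which gives (a). If $P$ is the law of $T$, then $2^{L(T)}\le1/P(T)$, which gives (b).

For (c), fix a value of $R$. Generate a set feature by feature with the conditional probabilities $\theta_i$, except that the elements of $R$ are always included. Undefined conditional probabilities are chosen arbitrarily. The resulting law $Q_R$ satisfies $Q_R(T)=P(T)2^{L(R)}$ whenever $T\supseteq R$ and $P(T)>0$. By Gibbs' inequality,
$$H(T\mid R)\le-\mathbb E\log Q_R(T)=H(T)-\mathbb E L(R).$$
Hence $H(R)\ge I(T;R)\ge\mathbb E L(R)$. $\square$

The last of the three lemmas will produce the overlap.

**Lemma 4.** *Let $T$ be a set of at most $N$ elements, where $N\ge1$, with a non-negative additive weight $L$. Let $G\subseteq2^T$ have density at least $1/2+\eta$, where $\eta>0$. Then $G$ contains sets $A'\subseteq A$ with*
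$$L(A\setminus A')\ge\frac{\eta^2L(T)}{8\sqrt N}.$$

*Proof.* We may assume $L(T)>0$. Put $\varepsilon=\eta/\sqrt N$ and $\mu=\varepsilon L(T)/2$, so that the target is $\eta\mu/4$.

As $G$ has density above $1/2$, for every $i\in T$ it contains two sets differing only in $i$. We may therefore assume that every element has weight less than $\eta\mu/4$.

Choose $A\subseteq T$ uniformly, and obtain $A'$ by deleting each element of $A$ independently with probability $\varepsilon$. By Cauchy–Schwarz, the total variation distance from $A'$ to uniform is at most $\frac12\sqrt{(1+\varepsilon^2)^N-1}\le\eta$. So both sets belong to $G$ with probability at least $\eta$.

The variable $L(A\setminus A')$ has mean $\mu$ and variance less than $\eta\mu^2/4$. By Chebyshev's inequality, it is below $\mu/2$ with probability less than $\eta$. Some pair in $G$ therefore has $L(A\setminus A')\ge\mu/2$. $\square$

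We can now prove the main lower bound.

**Lemma 5.** *For fixed $\delta\in(3/4,1)$, we have $\mathrm{Prec}(m,\delta)\ge m^{-1/2}\,2^{\Omega((\log m)^{2/3})}$.*

*Proof.* Write $\delta=3/4+\eta$ and $M=\log m$.

*Step 1: free sets of equal size.* Let $t_{\max}$ be the largest size of a free set. The free sets of size below $t_{\max}-M-1$ together cover at most $2^{t_{\max}-1}\le|U|/2$ states. The others have at most $M+2$ different sizes. So for some $t$, the free sets of size $t$ cover a set $W$ with $|W|\ge|U|/(2M+4)$. Put
$$k=\log|K|,\qquad\omega=\log|W|,\qquad\Lambda=\max\{1,\ M/2+k-\omega\}.$$
The precision is at least $2^{k-\omega}/(2M+4)$, so it suffices to prove $M=O(\Lambda^{3/2})$. Since $\omega\le M+t$, we have
$$\omega-k\ge M/2-\Lambda,\qquad 2k-\omega-t\le2\Lambda. \tag{3}$$

*Step 2: nearly independent summands.* For each $x\in W$, fix one of the free sets $Z=Z(x)\supseteq x$ of size $t$. Choose $x$ uniformly in $W$. Then choose $y$ uniformly among the subsets of $Z$ such that both $y$ and $y'=y\oplus x$ belong to $K$, where $\oplus$ is symmetric difference. There are at least $(2\delta-1)2^t\ge2^{t-1}$ choices, so $H(y,y')\ge\omega+t-1$. Also $H(y)\le k$, $H(y')\le k$ and $H(Z)\le M$. Therefore
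$$I(y;y')+\bigl(2t-H(y,y'\mid Z)\bigr)\le M-2(\omega-k)+2\le4\Lambda, \tag{4}$$
and both terms on the left are non-negative.

Reveal $y$ and $y'$ feature by feature. Let $J_i$ be the law of $(y_i,y'_i)$ given $(y_{<i},y'_{<i})$, and put
$$\rho_i=\Pr[i\in Z\mid y_{<i},y'_{<i}],\qquad q_i=\Pr[y_i=1\mid y_{<i}],\qquad q'_i=\Pr[y'_i=1\mid y'_{<i}].$$
Let $Q_i$ be the law of independent bits of means $q_i,q'_i$. Then
$$\sum_i\mathbb E D(J_i\|Q_i)=I(y;y'),\qquad\sum_i\mathbb E D(J_i\|N_{\rho_i})\le2t-H(y,y'\mid Z).$$
The first relation is the chain rule. For the second, condition on $Z$ as well, and compare with $N_1$ if $i\in Z$ and with $N_0$ otherwise. By the chain rule, these divergences sum in expectation to $2t-H(y,y'\mid Z)$. Averaging over $Z$ given $(y_{<i},y'_{<i})$ can only decrease them, by joint convexity of $D$.

Let $\Delta_i=\|\sqrt{N_{\rho_i}}-\sqrt{Q_i}\|_2^2$. By (2), (4) and the triangle inequality, $\sum_i\mathbb E\Delta_i\le8\Lambda$. Define
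$$C(y)=\{i:q_i\ge1/4\},\qquad C'(y')=\{i:q'_i\ge1/4\}.$$
We sum each part of Lemma 2 over $i$ and take expectations. Since $\sum_i\mathbb E h(q'_i)=H(y')\le k$, this gives
$$\mathbb E|Z\setminus C(y)|=O(\Lambda),\qquad\mathbb E|C(y)\setminus C'(y')|=O(\Lambda),\qquad\mathbb E|C'(y')|\le k+O(\Lambda). \tag{5}$$

*Step 3: a small set with large entropy.* Draw $w$ from the law of $y'$ given $y$, independently of $x$ given $y$. Put
$$B=C'(w),\qquad T=Z\setminus B.$$
The pair $(y,w)$ has the same law as $(y,y')$. By data processing, $I(x;B)\le I(y;w)\le4\Lambda$. Moreover, $T\subseteq(Z\setminus C(y))\cup(C(y)\setminus C'(w))$. With (5), we obtain
$$H(x\mid B)\ge\omega-4\Lambda,\qquad\mathbb E|T|=O(\Lambda),\qquad\mathbb E|B|\le k+O(\Lambda). \tag{6}$$
The state $x$ is determined by $x\cap B$, $T$ and $x\cap T$. Hence $H(x\mid B)\le\mathbb E|B|+H(T\mid B)+\mathbb E|T|$. By (3) and (6),
$$H(T\mid B)\ge M/2-O(\Lambda).$$

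For each value of $B$, define the weight $L$ from the conditional law of $T$, which has at most $m$ values. Lemma 3(a) gives $\mathbb E L(T)\ge M/2-O(\Lambda)$.

Let $N=\max\{1,4\,\mathbb E|T|\}=O(\Lambda)$. The event $|T|>N$ has some probability $\gamma\le1/4$. By Lemma 3(b) and Jensen's inequality, it contributes at most $\gamma\log(m/\gamma)\le M/4+1$ to $\mathbb E L(T)$. Thus
$$\mathbb E\bigl[L(T)\,\mathbf 1_{|T|\le N}\bigr]\ge M/4-O(\Lambda). \tag{7}$$

*Step 4: overlapping summands.* Fix $(x,B)$. For $a\subseteq Z\cap B$, put $a'=a\oplus(x\cap B)$ and
$$G_a=\{A\subseteq T:\ a\cup A\in K\ \text{ and }\ a'\cup(T\setminus A)\in K\}.$$
When $a$ and $A$ are independent and uniform, each of these two states is uniform in $2^Z$. The average density of $G_a$ in $2^T$ is therefore at least $2\delta-1=1/2+2\eta$. Consequently, $G_a$ has density at least $1/2+\eta$ for at least a proportion $\eta$ of the sets $a$. Choose $a$ uniformly among these.

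If $|T|\le N$, take $A'\subseteq A$ in $G_a$ from Lemma 4. Otherwise take any $A'=A\in G_a$. Put
$$v=a\cup A,\qquad v'=a'\cup(T\setminus A'),\qquad R=A\setminus A'.$$
Both $v$ and $v'$ belong to $K$. Outside $B$, their union is $T$ and their intersection is $R$.

Given $B$, the pair $(v,v')$ determines $a$, $x\cap B$ and $T$. A further $|T|$ bits determine $x$. Also $H(a\mid x,B)\ge t-\mathbb E|T|-\log(1/\eta)$. By (6),
$$H(v,v'\mid B)\ge H(x,a\mid B)-\mathbb E|T|\ge\omega+t-O(\Lambda).$$
The set $R$ is contained in both $v\setminus B$ and $v'\setminus B$, which have at most $|T|$ elements each. So $H(R\mid v,B)$ and $H(R\mid v',B)$ are at most $\mathbb E|T|$. By submodularity of entropy,
$$\begin{aligned}
2k+2\,\mathbb E|T|&\ge H(v,R\mid B)+H(v',R\mid B)\\
&\ge H(v,v'\mid B)+H(R\mid B)\\
&\ge\omega+t+H(R\mid B)-O(\Lambda).
\end{aligned}$$
With (3), this gives $H(R\mid B)=O(\Lambda)$. On the other hand, Lemma 3(c), Lemma 4 and (7) give
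$$H(R\mid B)\ge\mathbb E L(R)\ge\frac{\eta^2}{8\sqrt N}\bigl(M/4-O(\Lambda)\bigr).$$
Since $N=O(\Lambda)$ and $\Lambda\ge1$, it follows that $M=O(\Lambda^{3/2})$. $\square$

### 3.3 The three regimes

Example 1 matches each of the preceding guarantees.

**Proposition 1.** *For Boolean features and fixed $\delta$, as $m\to\infty$,*
$$\mathrm{Prec}(m,\delta)=\begin{cases}\Theta(1/m)&\text{if }0<\delta\le1/2,\\ \Theta(m^{-1/2})&\text{if }1/2<\delta\le3/4,\\ m^{-1/2}\,2^{\Theta((\log m)^{2/3})}&\text{if }3/4<\delta<1.\end{cases}$$
*In each case, the upper bound is achieved by PAXpred itself, for a classifier with at most $m$ PAXp's.*

*Proof.* The lower bounds are Lemmas 1 and 5. For the upper bounds, we choose $r$ and $n$ in Example 1.

If $\delta\le1/2$, take $r=0$, so that $t=\lfloor\log(1/\delta)\rfloor\ge1$. Let $n$ be the largest integer with $\binom nt\le m$. Then $\binom nt\ge m/(t+1)$, and (1) is at most $(t+1)/m$.

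If $1/2<\delta\le3/4$, take $r=1$. As $F_2(1)=3/4$ and $F_3(1)=1/2$, we have $t=2$. For the largest $n$ with $\binom n2\le m$, the value of (1) is $(1+o(1))\sqrt{2/m}$.

If $3/4<\delta<1$, take $r=\lceil M^{2/3}\rceil$, where $M=\log m$. We have $t\le2r$ because $F_{2r+1}(r)=1/2$, and $t\ge2r-O(\sqrt r)$ by Chebyshev's inequality. Take $n=\lfloor t\,m^{1/t}/e\rfloor$. For large $m$,
$$3^{-t}m\le(n/t)^t\le\binom nt\le(en/t)^t\le m,\qquad\sum_{i\le r}\binom ni\le(en/r)^r\le2^rm^{r/t}.$$
Since $r/t=1/2+O(r^{-1/2})$, the value of (1) is at most
$$m^{-1/2}\,2^{O(r+M/\sqrt r)}=m^{-1/2}\,2^{O(M^{2/3})}.\qquad\square$$

## 4 The disjunction of all explanations

We now bound the number of features instead of the number of terms. A *down-set* is a family closed under taking subsets. The family $U$ is one, and a standard compression lets us assume that $K$ is too.

**Lemma 6.** *There is a down-set $K^*\subseteq U$ with $|K^*|=|K|$ which has density at least $\delta$ in $2^x$ for every $x\in U$.*

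*Proof.* While some $y\in K$ and $i\in y$ satisfy $y\setminus\{i\}\notin K$, replace $y$ by $y\setminus\{i\}$. This decreases no $|K\cap2^{Z_j}|$, and it ends with a down-set $K^*\subseteq U$. For $x\subseteq Z_j$, the map $y\mapsto y\cap x$ sends the uniform law on $2^{Z_j}$ to that on $2^x$, and sends $K^*$ into itself. $\square$

**Proposition 2.** *Fix $\delta\in(0,1)$. Let $z=\Phi^{-1}(\delta)$, where $\Phi$ is the standard normal distribution function, and let $\alpha=1-1/\sqrt2$. For $n$ Boolean features, $\mathrm{Prec}^*(n,\delta)$ is within a factor $n^{O(1)}$ of*
$$(2\sqrt2-2)^n\,(1+\sqrt2)^{z\sqrt{\alpha n}}.$$

*Proof.* Write the displayed quantity as $2^{-\Psi}$. The Berry–Esseen theorem gives $|F_j(r)-\Phi((2r-j)/\sqrt j)|\le j^{-1/2}$. Hence there are constants $j_0$ and $c_0\in\mathbb N$ such that, for $j\ge j_0$, the integers $r_j^\pm=\lfloor(j+z\sqrt j)/2\rfloor\pm c_0$ lie in $[j/4,3j/4]$ and satisfy
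$$F_j(r_j^+)\ge\delta,\qquad F_j(r_j^-)\le\delta-j^{-1/2}. \tag{8}$$

*A binomial estimate.* Let $j_0\le j\le n$ and $a=j/n$. We use $\log\binom ni=nh(i/n)+O(\log n)$ and expand $h$ at $a/2$. Here $h'(a/2)=O(\log n)$, and $h''=O(1/a)$ on $[a/4,3a/4]$. Therefore
$$\log\frac{\binom nj}{\binom n{r_j^\pm}}=nf(a)-z\sqrt n\,g(a)+O(\log n), \tag{9}$$
where $f(a)=h(a)-h(a/2)$ and $g(a)=\frac{\sqrt a}2\log\frac{2-a}a$. Direct calculation gives
$$f'(\alpha)=0,\qquad f(\alpha)=\log\tfrac{1+\sqrt2}2,\qquad g(\alpha)=\sqrt\alpha\,\log(1+\sqrt2),$$
and $f''(a)=-1/(a(1-a)(2-a)\ln2)\le-2$. The function $g$ is bounded on $(0,1]$ and differentiable at $\alpha$, so $|g(a)-g(\alpha)|=O(|a-\alpha|)$. It follows that (9) is at most
$$\Psi-n(a-\alpha)^2+O(\sqrt n\,|a-\alpha|)+O(\log n)\le\Psi+O(\log n).$$
For $j=\lfloor\alpha n\rfloor$, it is within $O(\log n)$ of $\Psi$.

*Upper bound.* Take $j=\lfloor\alpha n\rfloor$ and $r=r_j^+$ in Example 1. By (8), $t\ge j$. So (1) is at most $(n+1)\binom nr/\binom nj\le n^{O(1)}2^{-\Psi}$.

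*Lower bound.* For some $j$, the family $U^{(j)}$ of states of size $j$ in $U$ has at least $|U|/(n+1)$ members. If $j<j_0$, then $|U|=n^{O(1)}$, and the bound follows from $|K|\ge1$.

Otherwise, choose a uniform $j$-element subset $x$ of $\mathcal F$, then a uniform $y\subseteq x$. By Lemma 6 and (8),
$$\Pr[y\in K^*,\ |y|>r_j^-]\ge j^{-1/2}\,|U^{(j)}|\Big/\binom nj.$$
By symmetry, a given set of size $i$ equals $y$ with probability at most $1/\binom ni$. For $r_j^-\le i\le j$, unimodality gives $\binom ni\ge\min\{\binom n{r_j^-},\binom nj\}$. Hence
$$\frac{|K|}{|U^{(j)}|}\ge j^{-1/2}\min\Bigl\{1,\ \binom n{r_j^-}\Big/\binom nj\Bigr\}\ge n^{-O(1)}2^{-\Psi}.\qquad\square$$

No fixed threshold below $1$ thus prevents an exponential loss. The next result locates the threshold that does.

**Proposition 3.** *Fix $c>0$ and let $\delta=1-2^{-cn}$, for $n$ Boolean features. If $c<1/2$, then $\mathrm{Prec}^*(n,\delta)\le2^{-\Omega(n)}$. If $c>1/2$, then $\mathrm{Prec}^*(n,\delta)\ge1-e^{-2(c-1/2)^2n}$.*

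*Proof.* Let $c<1/2$. Choose $a\in(c,1/2)$ and $\beta\in(0,1/2)$ with $a(1-h(\beta))>c$. Put $j=\lfloor an\rfloor$, and take $r=\lceil(1-\beta)j\rceil$ in Example 1. For large $n$,
$$1-F_j(r)\le2^{-(1-h(\beta))j}\le2^{-cn},$$
so $t\ge j$. Then (1) is at most $(n+1)\binom nr/\binom nj$. This is $2^{-\Omega(n)}$ because $h((1-\beta)a)<h(a)$.

Let $c>1/2$. If $x\in U\setminus K^*$, then $K^*$ has density at most $1-2^{-|x|}$ in $2^x$, so Lemma 6 gives $|x|\ge cn$. The Harris–Kleitman inequality [11] states that a down-set and a family closed under supersets are non-positively correlated under the uniform law. The proportion of states of $U$ with $|x|\ge cn$ is therefore at most $\Pr[\mathrm{Bin}(n,1/2)\ge cn]$. By Hoeffding's inequality, this is at most $e^{-2(c-1/2)^2n}$. $\square$

## 5 Related work

The closest work is [1], which introduces PAXpred and uses a threshold function to show that it can have exponentially many terms. Example 1 is of the same kind. The analysis in [1] concerns size and computational cost, and does not bound the precision of the disjunction. Its single-term implementation is not subject to the loss shown here.

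Precision is the criterion used by Anchors [4]. Wäldchen et al. [2], Arenas et al. [5] and Kozachinskiy [6] prove hardness results for finding one small or minimal precise explanation. Izza et al. [3, 7] give algorithms, notably for locally-minimal PAXp's. These are weak PAXp's, so our guarantees apply to them. Bassan et al. [8] exhibit exponentially many subset-minimal global probabilistic explanations. We know of no earlier determination of the worst precision of a disjunction of explanations of one instance.

Several of our tools have well-known origins. Lemma 1 is a counting form of the classical fact that a subset of density above $1/2$ in a finite group has the whole group as its sumset. Lemma 4 is in the spirit of Erdős's solution of the Littlewood–Offord problem [12]. Revealing two random sets coordinate by coordinate is a standard entropy technique, used for example by Gilmer [13]. Conditionally independent copies appear in Tao's entropic sumset theory [14]. After compression, Proposition 2 is an image-size problem for the Z-channel, in the sense of Ahlswede, Gács and Körner [9]. That theory addresses exponential rates, and our direct count also gives the $\sqrt n$ term.

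## 6 Conclusion

Keeping several causes makes a B-HXP predicate more generic, but the result does not inherit the precision of its terms. For Boolean features and any fixed $\delta\in(1/2,1)$, the best possible guarantee for $m$ terms is $m^{-1/2+o(1)}$, and the order $m^{-1/2}$ is exact if and only if $\delta\le3/4$. An implementation that keeps several terms should therefore check the precision of the disjunction itself.

These are worst-case results for one redefinition, with states counted uniformly. They do not exclude that a well-chosen subfamily of terms is precise. If the state space is a proper subset of the feature space, our proofs give only $\delta/m$. For products of arbitrary finite domains, the first two regimes of Proposition 1 are unchanged, while the third is determined only up to a factor $m^{o(1)}$. Extending Lemma 5 to such domains is left open.
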